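# Sharp thresholds for restarting linear complementarity problems and support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data of a problem change, the solver is usually restarted from the old active set. This paper bounds the cost of a restart in terms of the Newton matrices of the old and new active sets alone. For a rational linear complementarity problem, let $J_S$ be a given nonsingular complementary basis matrix and $J_T$ the unknown basis matrix of a solution. A solution can be found in polynomial time whenever $\|J_S^{-1}J_T-I\|_2\le 1/\sqrt2$. With any larger constant the problem is NP-hard.

For the support vector machine with two-norm error, suppose that the Newton matrix of the surviving support vectors is at least $\frac12+\delta$ times the old one, and that the new Newton matrix is at most $\kappa$ times the old one. Given $\delta$ and $\kappa$, a randomized method in exact arithmetic reaches high accuracy in $\sqrt{\kappa/\delta}$ passes through the data, up to logarithmic factors. Its storage is polynomial in the number of features, in $\kappa/\delta$, and in those logarithms. For $\kappa\ge2$, $\delta\le\frac18$ and large $\kappa/\delta$, a lower bound of $\Omega(\sqrt{\kappa/\delta})$ passes is proved for every algorithm whose memory, in bits, is polynomial in the number of features.

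## 1. Introduction

A classifier must be recomputed as observations accumulate, and the previous solution is the natural place to begin. Ferris and Munson [8] applied a semismooth Newton method to the support vector machine and identified the ability to restart as an advantage over interior-point methods. In their experiment, starting from the solution for 90% of the data cut the iteration count from 16 to 8. When features were added instead of observations, restarting brought no gain. Their convergence theorem holds for every starting point and does not say which starting points are useful.

The goal of this paper is to determine how similar the old and new active sets must be for a restart to be provably cheap. Similarity is measured through the two Newton matrices. Nothing is assumed about other active sets, strict complementarity, or the number of indices that change status. The difficulty is that an index can look wrong at the current point although its old status is correct, and changing such indices can lead to a singular Newton matrix.

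Two pairs of results are obtained.

- For linear complementarity problems with an arbitrary rational matrix, a nonsingular basis within relative distance $1/\sqrt2$ of a solution basis yields a solution in polynomial time (Theorem 2). No larger constant does so unless P = NP (Theorem 5).
- For the support vector machine, the surviving support vectors must retain more than half of the old Newton matrix. With a known margin $\delta$ and growth bound $\kappa$, about $\sqrt{\kappa/\delta}$ passes suffice in exact arithmetic (Theorem 4). For $\kappa\ge2$ and $\delta\le\frac18$, this order is necessary with polynomial memory (Theorem 6).

The algorithms differ from the one in [8], and no claim is made about the iteration count of the latter.

Earlier guarantees use other hypotheses. Local and semilocal theorems for semismooth Newton methods [21, 23] require regularity throughout a neighborhood. Warm starts for interior-point methods [4, 25] rely on the new problem being a small perturbation of the old one. Incremental training [3] processes status changes one at a time. The recent warm-start guarantee in [24] assumes that the support does not change, and its authors note that no comparable bound is available otherwise. The improved local rates in [7] apply after the active set has been identified.

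Without a warm start, the linear complementarity problem is NP-complete [5], and the latest interior-point bounds need a sufficient matrix and depend on its handicap [17]. General pass bounds for linear programs and hard-margin machines grow polynomially with the dimension [1, 16].

Several ingredients come from elsewhere. Overlap arguments and weights under spectral constraints are familiar in robust estimation [2, 14, 26]. Shrinkage rules and reweighting are used for sparse recovery in [13, 15]. Doubling the weights of violated constraints is due to Clarkson [6], and the sampled model is a control variate construction as in [12]. Cutting planes were used to find fixed points in [11]. The pass lower bound combines pointer chasing [10, 18, 20] with nearly orthogonal hidden directions in the manner of [19]. The central new ingredient is Proposition 1, which supplies both sharp constants.

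The paper is organized as follows. Section 2 describes the support vector machine and its restart parameters. Section 3 introduces the weights and applies them first to the mixed linear complementarity problem
$$0\le (Mx+q)_{\mathcal L}\ \perp\ x_{\mathcal L}\ge0,\qquad (Mx+q)_{\mathcal E}=0, \tag{1}$$
where $\mathcal L$ and $\mathcal E$ partition the indices, and then to the support vector machine. Section 4 contains the lower bounds. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $t_+=\max(t,0)$, $e$ is the vector of ones, and $B(z,\rho)$ is a closed ball.

## 2. Support vector machines

Let $a_1,\dots,a_m\in\Re^f$ be observations with labels $d_i=\pm1$, where both labels occur, and let $\nu>0$. Put $n=f+1$, $z=(w,\gamma)\in\Re^n$, and
$$b_i=\sqrt\nu\,d_i\,(a_i,-1),\qquad r_i(z)=\sqrt\nu-b_i^Tz,\qquad R=\mathrm{diag}(I_f,0).$$
After the error variables are eliminated, the model of [8] is to minimize
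$$F(z)=\tfrac12z^TRz+\tfrac12\sum_{i=1}^m r_i(z)_+^2 .$$
The minimizer $z^*=(w^*,\gamma^*)$ is unique [8, Theorem 1]. Write $F^*=F(z^*)$ and $r_i^*=r_i(z^*)$. A *support set* is any $T$ such that $r_i^*\ge0$ on $T$ and $r_i^*\le0$ off $T$.

For a set $X$ of observations define
$$G_X=\sum_{i\in X}b_ib_i^T,\qquad H_X=R+G_X .$$
The Newton matrix $H_X$ is positive definite when $X$ is nonempty. Its leading block is the matrix inverted in the Sherman-Morrison-Woodbury step of [8] at a strictly complementary solution with support $X$.

**Definition 1.** *Let $0<\delta\le\frac12$ and $\kappa\ge1$. A nonempty set $S$ of observations is a $(\delta,\kappa)$-start if some support set $T$ satisfies*
$$H_{S\cap T}\succeq(\tfrac12+\delta)H_S,\qquad H_T\preceq\kappa H_S .$$

In a restart, $S$ is the old support set. One may also take $S$ to be all observations. Then $\kappa=1$, and the condition says that the support vectors retain a majority of the full matrix in every direction. Observations outside $S\cup T$ are unrestricted.

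The data are assumed to reside on disk. A *pass* reads all observations in their stored order, and membership in $S$ is known when an observation is read.

## 3. Algorithm

A semismooth Newton method assigns each index a weight between inactive and active by looking at that index alone. Here the weights are chosen jointly. Their key property is established first, followed by the two applications.

### 3.1. Weights

For a matrix $C$ with $N$ columns, let
$$U=\{u\in[0,1]^N \mid C\,\mathrm{diag}(u)\,C^T\preceq\tfrac12I\}.$$
Given $y\in\Re^N$, let $u$ solve
$$\max_{u\in U}\ \sum_{i:\,y_i\ne0}y_i^2(\log u_i-u_i), \tag{2}$$
and define $\hat y_i=u_iy_i$. The set $U$ is compact and convex and contains a positive vector. Hence $\hat y$ exists and is unique, and $u_i>0$ whenever $y_i\neq0$.

**Proposition 1.** *Let $x$ vanish outside a set whose indicator vector $\chi$ satisfies $C\,\mathrm{diag}(\chi)\,C^T\preceq\beta I$, where $0\le\beta\le\frac12$. Then, for all $y$ and $g$,*
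$$2g^TC(\hat y-x)\le(\tfrac12+\beta)\|g\|^2+\|y-x\|^2. \tag{3}$$
*In particular,*
$$\|C(\hat y-x)\|^2\le(\tfrac12+\beta)\|y-x\|^2. \tag{4}$$

*Proof.* Put $p_i=y_i^2(1/u_i-1)$ if $y_i\ne0$, and $p_i=0$ otherwise. Optimality in (2) gives
$$p^T(u'-u)\le0\quad\text{for all }u'\in U. \tag{5}$$
Let $c=C^Tg$ and consider
$$(u_i+\chi_i)c_i^2+(y_i-x_i)^2+p_i(\chi_i-u_i)-2c_i(u_iy_i-x_i).$$
There are three cases.

- If $\chi_i=0$, then $x_i=0$ and the expression equals $u_i(c_i-y_i)^2$.
- If $\chi_i=1$ and $y_i\ne0$, it equals $(c_i-y_i+x_i)^2+(u_ic_i+(1-u_i)y_i)^2/u_i$.
- If $\chi_i=1$ and $y_i=0$, it equals $(c_i+x_i)^2+u_ic_i^2$.

It is therefore nonnegative. Sum over $i$, apply (5) with $u'=\chi$, and use $\sum_i(u_i+\chi_i)c_i^2\le(\frac12+\beta)\|g\|^2$. This proves (3). The choice $g=C(\hat y-x)/(\frac12+\beta)$ gives (4). □

For rational data, $\hat y$ can be approximated in time polynomial in the input length and the number of digits required. Indeed, $U$ contains $[0,\sigma]^N$ with $\sigma=1/(1+2\|C\|_F^2)$. Taking $u'=\sigma e$ in (5) gives $1/u_i\le1+\|y\|^2/(\sigma y_i^2)$ whenever $y_i\neq0$. The ellipsoid method [9] can thus be applied on a region where the objective is Lipschitzian. The second derivative in $u_i$ is at most $-y_i^2$, so an objective error $\xi$ causes an error of at most $\sqrt{2\xi}$ in $\hat y$.

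### 3.2. Linear complementarity problems

A *basis* for (1) is an index set $S\supseteq\mathcal E$. Let $P_S$ be the coordinate projection onto $S$, and define
$$J_S=MP_S+I-P_S .$$
These matrices are the Jacobians of the affine pieces of the normal map [22].

Call $T$ a *solution basis* if some solution $x^*$ has $x_i^*=0$ off $T$ and $(Mx^*+q)_i=0$ on $T$. The vector $v^*=x^*-(Mx^*+q)$ then satisfies $J_Tv^*=-q$. For nonsingular $J_S$, define
$$\lambda(S,T)=\|J_S^{-1}J_T-I\| .$$
This number does not involve the columns of $M$ outside $S\cup T$.

For $i\in\mathcal L$, let $\sigma_i=-1$ if $i\in S$ and $\sigma_i=1$ otherwise. For $i\in\mathcal E$, let $\sigma_i=0$. Put
$$y_i(v)=(\sigma_iv_i)_+,\qquad h_i(v)=(-\sigma_iv_i)_+ .$$
Thus $y(v)$ records the signs of $v$ that disagree with $S$.

**Algorithm 1 (Restart from a Basis)**

0. *(Initialization) Let $C=J_S^{-1}(I-M)$, choose any $v^0$, and set $k=0$.*
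1. *(Weights) Compute $\hat y$ from $y=y(v^k)$ by (2).*
2. *(Update) Let $v^{k+1}=C\hat y-J_S^{-1}q$, increase $k$, and go to 1.*

**Theorem 2.** *Let $J_S$ be nonsingular, and suppose that (1) has a solution basis $T$ with $\lambda:=\lambda(S,T)\le1/\sqrt2$. Then the following hold:*

a. *The iterates satisfy $\|v^{k+1}-v^*\|^2\le(\frac12+\lambda^2)\|v^k-v^*\|^2$. If $\lambda<1/\sqrt2$, they converge Q-linearly from any starting point.*

b. *If $M$ and $q$ are rational, an exact solution of (1) can be computed from $M$, $q$ and $S$ in polynomial time.*

*Proof.* For $i\in\mathcal L$ we have $v_i^*\ge0$ on $T$ and $v_i^*\le0$ off $T$. Hence $y(v^*)=(P_T-P_S)v^*$, which vanishes outside the symmetric difference $S\triangle T$. Since $J_T-J_S=(M-I)(P_T-P_S)$,
$$v^*=Cy(v^*)-J_S^{-1}q,\qquad \|C(P_T-P_S)\|=\lambda .$$
Let $v+d$ be the iterate that follows a point $v$. Then $v+d-v^*=C(\hat y-y(v^*))$, and (4) gives
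$$\|v+d-v^*\|^2\le(\tfrac12+\lambda^2)\|y(v)-y(v^*)\|^2. \tag{6}$$
The differences $y_i(v)-y_i(v^*)$ and $h_i(v)-h_i(v^*)$ have nonpositive product, so
$$\|y(v)-y(v^*)\|^2+\|h(v)-h(v^*)\|^2\le\|v-v^*\|^2. \tag{7}$$
Part a follows. Since $\frac12+\lambda^2\le1$, inequalities (6) and (7) also give
$$2d^T(v^*-v)\ge\|d\|^2+\|h(v)-h(v^*)\|^2. \tag{8}$$

For part b, note that $J_T$ is nonsingular because $\lambda<1$. Cramer's rule provides a number $\Omega\ge1$ of polynomial length, independent of $T$, such that $\|v^*\|\le\Omega-1$ and every nonzero $|v_i^*|$ is at least $1/\Omega$.

Let $\epsilon=1/(100\Omega^3)$, and run the central-cut ellipsoid method [9] from $B(0,\Omega)$. A center outside this ball is cut off by the ball constraint. At any other center $v$, compute $\tilde d$ with $\|\tilde d-d\|\le\epsilon^2/(32\Omega)$, and stop if $\|\tilde d\|\le\epsilon$. Otherwise $\|d\|\ge\|\tilde d\|/2$, and (8) implies
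$$\tilde d^T(v^*-v)\ge\|\tilde d\|^2/8-\epsilon^2/16\ge\epsilon\|\tilde d\|/16 .$$
The half-space $\{v'\mid\tilde d^T(v'-v)\ge0\}$ then contains $B(v^*,\epsilon/16)$ and is used as the cut. Every cut retains this ball, so the method stops after polynomially many steps.

At termination $\|d\|\le2\epsilon$. By (8), $\|h(v)-h(v^*)\|^2\le8\epsilon\Omega<1/(4\Omega^2)$. Consequently
$$Z:=\{i\in\mathcal L\mid h_i(v)<1/(2\Omega)\}=\{i\in\mathcal L\mid\sigma_iv_i^*\ge0\}.$$
Within $\mathcal L$, the vector $v^*$ is nonnegative on $S\triangle Z$ and nonpositive elsewhere. Thus $S\triangle Z$ is a solution basis. With this basis fixed, (1) becomes a feasible system of linear inequalities, which can be solved in polynomial time. □

### 3.3. Support vector machine specialization

Let $S$ be a $(\delta,\kappa)$-start. One pass computes $H_S$. Change variables linearly so that $H_S=I$, keeping the symbols $z$, $b_i$ and $R$. Definition 1 then gives
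$$G_{S\setminus T}\preceq(\tfrac12-\delta)I,\qquad G_{T\setminus S}\preceq\kappa I. \tag{9}$$

The method has two alternating steps. The first raises the weights of violated observations until a weighted objective has nearly the right minimum value. This need not locate $z^*$, because the objective can be almost flat. The second step locates $z^*$ by means of Proposition 1.

For $\theta\in[0,1]^m$ with $\theta_i=1$ on $S$, let
$$F_\theta(z)=\tfrac12z^TRz+\tfrac12\sum_i\theta_ir_i(z)_+^2,\qquad \Theta=\sum_i\theta_i\|b_i\|^2 .$$
Given a center $z^0$, define
$$D_i(z)=\tfrac12r_i(z)_+^2-\tfrac12r_i(z^0)_+^2+r_i(z^0)_+\,b_i^T(z-z^0).$$
Then $F_\theta=\psi+\sum_i\theta_iD_i$, where $\psi(z)-\frac12z^TRz$ is affine.

Draw $s$ independent indices with probabilities $\theta_i\|b_i\|^2/\Theta$. Let $\omega_i$ be $\Theta/(s\|b_i\|^2)$ times the number of draws equal to $i$. The *model* of $F_\theta$ is
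$$\tilde F=\psi+\sum_i\omega_iD_i .$$
It is built in one pass by reservoir sampling. Write $\tilde G_X=\sum_{i\in X}\omega_ib_ib_i^T$. For a radius $\rho$ and a tolerance $\alpha\in(0,1)$, call the model *accurate* if
$$|\tilde F-F_\theta|\le\alpha\rho^2\text{ on }B(z^0,\rho),\qquad \|\tilde G_X-G_X\|\le\alpha\ \text{ for }X=S\text{ and }X=S\setminus T .$$

**Proposition 2.** *If $\Theta\le\bar\Theta$, the model fails to be accurate with probability at most $6(1+16\bar\Theta/\alpha)^n\exp(-s\alpha^2/(2\bar\Theta^2))$.*

*Proof.* Consider $\sum_i\omega_iD_i(z)$ and the two functions $(z-z^0)^T\tilde G_X(z-z^0)$. Each is an average of $s$ independent functions whose expectation is the corresponding exact function. On $B(z^0,\rho)$ the summands take values in $[0,\bar\Theta\rho^2]$ and have Lipschitz constant $2\bar\Theta\rho$.

The ball has an $\alpha\rho/(8\bar\Theta)$-net with at most $(1+16\bar\Theta/\alpha)^n$ points. Apply Hoeffding's inequality with deviation $\alpha\rho^2/2$ to each of the three functions at each net point. Passing from the net to the ball adds at most $\alpha\rho^2/2$. □

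For a target accuracy $\varepsilon>0$, the parameters are
$$\ell=\lceil\log_2m\rceil,\quad P=\big\lceil1400\,\ell^{3/2}\sqrt{\kappa/\delta}\,\big\rceil,\quad \mu=\frac\delta{1000},\quad \alpha=\frac{\mu}{4(\ell+P)},\quad \eta=\frac1{400}\sqrt{\frac{\delta}{\kappa n}},$$
$$\rho_0=\sqrt{50\nu m/\delta},\quad \bar p=(\ell+P+1)\max\{1,\lceil\log_2(\rho_0/\varepsilon)\rceil\},\quad \bar\Theta=n+\kappa n+\kappa+\bar p\sqrt\kappa/\eta^2 .$$
The sample size $s$ is the least integer for which the bound in Proposition 2 is at most $1/(3\bar p)$.

**Algorithm 3 (Restart from a Support Set)**

0. *(Initialization) Set $z^0=0$, $\rho=\rho_0$ and $K=B(0,\rho)$. Set $\theta_i=1$ on $S$. Off $S$, set $\theta_i=2^{-\ell}$ if $\|b_i\|^2\le\kappa$, and $\theta_i=0$ otherwise.*
1. *(Termination) If $\rho\le\varepsilon$, return $z^0$.*
2. *(Doubling) In each round $j=1,\dots,\ell+P$, build a fresh model and let $z^j$ minimize $\tilde F(z)+\frac\mu2\|z-z^0\|^2$ over $K$. Replace $\theta_i$ by $\min(1,2\theta_i)$ whenever $r_i(z^j)>\tau_i:=\eta\rho\|b_i\|$.*
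3. *(Localization) Build a fresh model. For the sampled indices $i\in S$, let $C$ have columns $\sqrt{\omega_i}\,b_i$ and let $y_i(z)=\sqrt{\omega_i}\,(-r_i(z))_+$. With $\hat y(z)$ obtained from $y(z)$ by (2), define*
$$g(z)=\nabla\tilde F(z)+C\,(y(z)-\hat y(z)).$$
*Starting at $z^0$, take $k=\lceil(65\bar\Theta/\delta)^2\rceil$ steps, each replacing $z$ by the projection of $z-g(z)/(5\bar\Theta\sqrt k)$ onto $K$. Let $z'$ be the average of the $k$ points where $g$ was evaluated.*
4. *(Update) Replace $K$ by $K\cap B(z',\rho/2)$, $z^0$ by $z'$, and $\rho$ by $\rho/2$. Go to 1.*

Only the construction of models reads the data. The weights $\theta_i$ need not be stored, since each can be recomputed from its observation and the earlier points $z^j$ and radii.

Let $\Gamma=F^*-\min_KF_\theta$. The invariant to be maintained at step 1 is
$$z^0,z^*\in K\subseteq B(z^0,\rho),\qquad \Gamma\le\delta\rho^2/100. \tag{10}$$

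**Proposition 3.** *Suppose that (10) holds when step 2 begins.*

a. *A round with an accurate model increases $\sum_{i\notin S\cup T}\theta_i\|b_i\|^2$ by at most $\sqrt\kappa/\eta^2$.*

b. *If all models in step 2 are accurate, then $\Gamma\le\delta\rho^2/400$ at its end.*

*Proof.* Let $\theta^j$ be the weights used in round $j$, and put
$$V_j=\{i\in T\setminus S\mid\theta_i^j<1\},\qquad E_j=\sum_{i\in V_j}r_i^*\,r_i(z^j)_+ .$$
The sets $V_j$ decrease. A weight below one is at most $\frac12$, so $F^*-F_{\theta^1}(z^*)\ge\frac14\sum_{V_1}(r_i^*)^2$. By (10),
$$\|r^*_{V_1}\|\le\sqrt\delta\,\rho/5. \tag{11}$$

The convex function
$$\tfrac12z^TRz+\tfrac12\sum_{i\in(S\cup T)\setminus V_j}r_i(z)_+^2+\sum_{i\in V_j}\big(r_i^*r_i(z)-\tfrac12(r_i^*)^2\big)$$
has the same value and gradient as $F$ at $z^*$. Its minimum is therefore $F^*$. Evaluating it at $z^j$ gives
$$F^*+\tfrac12\sum_{i\notin S\cup T}\theta_i^jr_i(z^j)_+^2\le F_{\theta^j}(z^j)+E_j. \tag{12}$$

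Let $\Phi_j=F_{\theta^j}+\frac\mu2\|\cdot-z^0\|^2$, with minimizer $\bar z^j$ and minimum $\phi_j$ over $K$. Accuracy gives $\Phi_j(z^j)\le\phi_j+2\alpha\rho^2$. Since $2\alpha\le\mu/2$,
$$F_{\theta^j}(z^j)\le\min_KF_{\theta^j}+\mu\rho^2\le F^*+\mu\rho^2. \tag{13}$$
By (9) and $\|z^j-z^*\|\le2\rho$, we have $E_j\le\|r^*_{V_1}\|(\|r^*_{V_1}\|+2\sqrt\kappa\,\rho)$. Together with (11)–(13), this yields
$$\sum_{i\notin S\cup T}\theta_i^jr_i(z^j)_+^2\le2\mu\rho^2+2E_j\le\sqrt\kappa\,\rho^2 .$$
Every doubled index has $\|b_i\|^2\le r_i(z^j)_+^2/(\eta\rho)^2$, and part a follows.

For part b, the movement of the iterates is bounded first. Since $\Phi_{j+1}\ge\Phi_j$, strong convexity gives
$$\phi_{j+1}\ge\phi_j+\tfrac\mu2\|\bar z^{j+1}-\bar z^j\|^2 .$$
All $\phi_j$ lie between $F^*-\delta\rho^2/100$ and $F^*+\mu\rho^2/2$. Hence $\sum_j\|\bar z^{j+1}-\bar z^j\|^2\le21\rho^2$. Also $\|z^j-\bar z^j\|^2\le4\alpha\rho^2/\mu$, so $\sum_j\|z^j-\bar z^j\|^2\le\rho^2$. By the triangle inequality,
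$$\sum_{j=1}^{\ell+P-1}\|z^{j+1}-z^j\|^2\le(\sqrt{21}+2)^2\rho^2\le49\rho^2 .$$
Define $t_i\ge0$ by $t_i^2=\sum_{j=1}^{\ell+P-1}(b_i^T(z^{j+1}-z^j))^2$. It follows from (9) that
$$\|t_{T\setminus S}\|\le7\sqrt\kappa\,\rho,\qquad \|\tau_{T\setminus S}\|\le\eta\rho\sqrt{\kappa n}. \tag{14}$$

Every $i\in T\setminus S$ has $\|b_i\|^2\le\kappa$, so its weight reaches one after $\ell$ doublings. Suppose $j>\ell$ and $i\in V_j$. Then $r_i\le\tau_i$ in at least one of the preceding $\ell$ rounds, and therefore $r_i(z^j)\le\tau_i+\sqrt\ell\,t_i$. Moreover, at most $\ell$ rounds have both $i\in V_j$ and $r_i(z^j)>\tau_i$. Thus
$$\sum_{j>\ell:\ i\in V_j}r_i(z^j)_+\le P\tau_i+\ell^{3/2}t_i .$$
Multiply by $r_i^*$, sum over $i\in V_1$, and use (11) and (14):
$$\frac1P\sum_{j>\ell}E_j\le\frac{\sqrt\delta\,\rho^2}5\Big(\eta\sqrt{\kappa n}+\frac{7\ell^{3/2}\sqrt\kappa}P\Big)\le\frac{3\delta\rho^2}{2000}.$$
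For some $j$, inequalities (12) and (13) now give
$$F^*-\min_KF_{\theta^j}\le\mu\rho^2+E_j\le\delta\rho^2/400 .$$
Later increases of the weights preserve this bound. □

**Proposition 4.** *Suppose that step 3 begins with $z^0,z^*\in K\subseteq B(z^0,\rho)$, $\Gamma\le\delta\rho^2/400$ and $\Theta\le\bar\Theta$. If its model is accurate, then $\|z'-z^*\|\le\rho/2$.*

*Proof.* Fix $z\in K$, and write $\Delta=z^*-z$, $y=y(z)$ and $x=y(z^*)$. The vector $x$ vanishes outside $S\setminus T$. By (9) and accuracy, Proposition 1 applies with $\beta=\frac12-\delta+\alpha$.

The components of $C^T\Delta$ are $\sqrt{\omega_i}\,(r_i(z)-r_i^*)$, so $x^TC^T\Delta\ge x^T(x-y)$. Inequality (3), with the vector $-\Delta$, therefore gives
$$\Delta^TC\hat y\ge\tfrac12\|x\|^2-\tfrac12\|y\|^2-\tfrac12(1-\delta+\alpha)\|\Delta\|^2. \tag{15}$$

Let $\Psi=\tilde F+\frac12\|y(\cdot)\|^2$. Since $r_+^2+(-r)_+^2=r^2$, this function is the sum of a convex function and a quadratic with Hessian $R+\tilde G_S\succeq(1-\alpha)I$. Its gradient at $z$ is $\nabla\tilde F(z)+Cy$. Hence
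$$\Psi(z^*)\ge\Psi(z)+(\nabla\tilde F(z)+Cy)^T\Delta+\tfrac12(1-\alpha)\|\Delta\|^2 .$$
Adding (15) and rearranging yields
$$\tilde F(z^*)\ge\tilde F(z)+g(z)^T\Delta+(\delta/2-\alpha)\|\Delta\|^2 .$$
Now $\alpha\le\delta/8000$, and $\tilde F(z^*)-\tilde F(z)\le\Gamma+2\alpha\rho^2\le\delta\rho^2/300$. Consequently
$$g(z)^T(z-z^*)\ge\frac\delta3\Big(\|z-z^*\|^2-\frac{\rho^2}{100}\Big). \tag{16}$$

Next, $g$ is bounded on $K$. We have $\nabla F_\theta(z^*)=\sum_{T\setminus S}(1-\theta_i)r_i^*b_i$. By (9) and the argument for (11), its norm is at most $\sqrt\kappa\,\rho$. The gradients of $F_\theta$ and $\tilde F$ agree at $z^0$, and both have Lipschitz constant $1+\Theta$. Thus
$$\|\nabla\tilde F(z)\|\le(\sqrt\kappa+2+2\Theta)\rho .$$
By (4) and $\|C\|^2\le1+\alpha$,
$$\|C(y-\hat y)\|\le(\|C\|+1)\|y-x\|\le(\|C\|+1)\|C\|\,\|\Delta\|\le5\rho .$$
Since $\bar\Theta\ge\max(5,\kappa)$, it follows that $\|g(z)\|\le5\bar\Theta\rho$.

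Projection onto $K$ does not increase the distance to $z^*$. Expanding the squared distances and summing over the $k$ steps shows that the average of $g(z)^T(z-z^*)$ is at most $5\bar\Theta\rho^2/\sqrt k\le\delta\rho^2/13$. By (16), the average of $\|z-z^*\|^2$ is at most $(\frac1{100}+\frac3{13})\rho^2<\rho^2/4$. The result follows by convexity. □

**Theorem 4.** *Let $S$ be a $(\delta,\kappa)$-start, with $\delta$ and $\kappa$ given, and put $\Lambda=\log(2+\nu m/(\delta\varepsilon^2))$. Assume that arithmetic and the solution of the in-core convex programs are exact. With probability at least $2/3$, Algorithm 3 returns a point $z$ that satisfies, in the original coordinates,*
$$\|w-w^*\|^2\le(z-z^*)^TH_S(z-z^*)\le\varepsilon^2 .$$
*It makes*
$$O\big(\sqrt{\kappa/\delta}\;\Lambda\log^{3/2}m\big)$$
*passes. The count of numbers stored, and the number and size of the in-core programs, are polynomial in $f$, $\kappa/\delta$, $\log m$ and $\Lambda$.*

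*Proof.* The optimality condition $H_Tz^*=\sqrt\nu\sum_{i\in T}b_i$ and the Cauchy-Schwarz inequality give $(z^*)^TH_Tz^*\le\nu m$. In the normalized coordinates $H_T\succeq\frac12I$, so $\|z^*\|\le\rho_0$. Also $\Gamma\le F(0)=\nu m/2=\delta\rho_0^2/100$. Hence (10) holds initially.

While the models are accurate, Propositions 3 and 4 restore (10) with half the radius, because shrinking $K$ cannot increase $\Gamma$.

The indices in $S\cup T$ contribute at most $n+\kappa n$ to $\Theta$. The others contribute at most $\kappa$ initially, and at most $\sqrt\kappa/\eta^2$ more in each accurate round. At most $\bar p$ models are built. Therefore $\Theta\le\bar\Theta$ up to and including the first inaccurate model. By Proposition 2, such a model occurs with probability at most $1/3$.

The number of passes is at most $\bar p+1$. Finally, $\bar p$, $s$ and $k$ are polynomial in the stated quantities. □

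## 4. Lower bounds

This section shows that the constant in Theorem 2 cannot be increased, and that the dependence on $\kappa/\delta$ in Theorem 4 cannot be improved beyond logarithmic factors. Both constructions use pairs of indices of which exactly one changes status.

### 4.1. Linear complementarity problems

**Theorem 5.** *Fix $\lambda_0>1/\sqrt2$. Unless P = NP, no polynomial-time algorithm solves every rational problem (1) with $\mathcal E=\emptyset$ that has a solution basis $T$ satisfying $\lambda(\emptyset,T)\le\lambda_0$.*

*Proof.* It is NP-complete to decide whether an integer system $G\xi\ge g$ has a solution $\xi\in\{0,1\}^N$. For $\epsilon>0$, take variables $x=(\xi,\xi',\xi'')$ and define
$$Mx+q=\begin{bmatrix}\frac12(\xi+\xi'-e)+\epsilon\xi'\\[2pt] \frac12(\xi+\xi'-e)+\epsilon\xi\\[2pt] \epsilon(\xi+\xi'-e)\\[2pt] \epsilon(G\xi-g)\end{bmatrix}.$$
The first two blocks are complementary to $\xi$ and $\xi'$. The last two together are complementary to $\xi''$.

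Any solution has $\xi+\xi'\ge e$. If $\xi_i>0$, complementarity in the first block forces $\xi_i'=0$ and $\xi_i=1$. Thus $\xi$ is binary and $G\xi\ge g$.

Conversely, a binary solution of $G\xi\ge g$ gives the solution $(\xi,e-\xi,0)$. Its support $T$ is a solution basis with one index from each pair. Here $J_\emptyset=I$ and $J_T-I=(M-I)P_T$.

Write $M=M_0+\epsilon M_1$. The nonzero columns of $(M_0-I)P_T$ have disjoint supports, and each has two nonzero entries, $\frac12$ and $-\frac12$. Hence
$$\lambda(\emptyset,T)\le1/\sqrt2+\epsilon\|M_1\|_F ,$$
which is at most $\lambda_0$ for a rational $\epsilon$ of polynomial length. Running the supposed algorithm for its time bound and checking its output would decide the integer system. □

### 4.2. Restarts

The following communication bound is used. Alice and Bob hold maps $\pi_A$ and $\pi_B$ from $\{1,\dots,N\}$ to itself. Let $\pi_j=\pi_A$ for odd $j$ and $\pi_j=\pi_B$ for even $j$. Define $i_1=1$ and $i_{j+1}=\pi_j(i_j)$. Suppose that a randomized protocol has at most $p-2$ messages, Alice speaks first, and the parity of $i_p$ is found with probability at least $2/3$. Then $\Omega(N/p)$ bits are communicated [18, Corollary 1.3].

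**Theorem 6.** *Fix a positive integer $a$. Let $\kappa\ge2$ and $0<\delta\le\frac18$, and suppose that $p=\lfloor\sqrt{\kappa/\delta}/68\rfloor$ is sufficiently large in terms of $a$. There is an old data set with $\nu=\frac12$ and $f=O(p^3\log p)$ features, together with a family of enlargements by at most 10%, such that the following hold:*

a. *The entries are rational. Their magnitudes, their encoding lengths and $m$ are polynomial in $p$.*

b. *The old support set is a $(\delta,\kappa)$-start for every enlargement.*

c. *Suppose a randomized algorithm with $f^a$ bits of memory returns, for each enlargement, a vector $w$ with $\|w-w^*\|\le\frac12$ with probability at least $2/3$. Then it makes more than $p/2-1$ passes in the worst case, even if it knows the old data completely.*

*The implied constants and polynomials depend on $a$.*

*Proof.* Let $N=p^{4a+3}$ and $\zeta=\lfloor(8\delta)^{-1/2}\rfloor$. Then
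$$1\le\zeta^2\le1/(8\delta),\qquad 144p^2\le\kappa\zeta^2, \tag{17}$$
where the second inequality uses $\zeta^2\ge1/(32\delta)$.

Let $k$ be the least perfect square exceeding $144p^2\ln N$. For vectors in $\Re^k$, write $[u,v]=u^Tv/k$. Hoeffding's inequality and a union bound provide $c_1,\dots,c_N\in\{\pm1\}^k$ with $|[c_i,c_{i'}]|\le1/(6p)$ for $i\ne i'$. The weight vector is $w=(w_1,\dots,w_p,t)$, with $w_j\in\Re^k$ and $t\in\Re$. Thus $f=pk+1$.

Call an affine function $r(w)=1-u^Tw$ a *term*. It is represented by the observations $u$ and $-u$, with labels $1$ and $-1$. For data consisting of such pairs, $F$ is even in $\gamma$. Hence $\gamma^*=0$, and $w^*$ minimizes $\frac12\|w\|^2+\frac12\sum r(w)_+^2$. A set $X$ of terms has Newton matrix $\mathrm{diag}(I+\sum_Xuu^T,\,|X|)$.

Any affine function $\varphi(w_1,\dots,w_p)$ gives the term $\varphi+(1-\varphi(0))(1-21t)$, which equals $\varphi$ when $t=1/21$.

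Let $Q$ be a large integer. Below, "bounded" means bounded by a polynomial in $p$ that does not depend on $Q$, $\pi_A$ or $\pi_B$.

*Old data.* Take $10Q$ copies of each of $1-t$ and $1+t$, called anchors. For every coordinate $w_{jl}$, add the two box terms given by
$$\zeta(\pm w_{jl}-1)+1/\zeta .$$
By symmetry, the old solution has $w_1=\dots=w_p=0$. At that solution $Qt$ is bounded. For large $Q$ every old term is therefore positive, and the old support set $S$ consists of all old observations.

*New data.* Put $\beta_j=((1+1/p)^{p-j}-1)/(8p)$ for $0\le j\le p$. Then $\beta_p=0$, $1/(8p^2)\le\beta_j<1/(4p)$ for $j<p$, and
$$\beta_{j-1}-(1+1/p)\beta_j=1/(8p^2). \tag{18}$$
Add $Q$ further anchors $1-t$. Add the chain term given by $4p\sqrt k\,(\beta_0+1-[c_1,w_1])$. For $1\le j<p$ and $1\le i\le N$, add the chain term given by
$$4p\sqrt k\,\Big(\beta_j-\tfrac1p+(1+\tfrac1p)[c_i,w_j]-[c_{\pi_j(i)},w_{j+1}]\Big). \tag{19}$$
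If $Q\ge pN$, the data grow by at most 10%.

*New solution.* Consider the point $\bar w$ with $\bar w_j=c_{i_j}$ and $\bar t=1/21$. The terms have the following values there.

- Every anchor is positive.
- In each box pair, one term equals $1/\zeta$ and the other is at most $-1$.
- The first chain term equals $4p\sqrt k\,\beta_0$, and (19) equals $4p\sqrt k\,\beta_j$ when $i=i_j$.
- When $i\ne i_j$, the bracket in (19) is at most $\frac1{4p}-\frac1p+\frac2{6p}+\frac1{6p}=-\frac1{4p}$.

Let $T$ be the set of positive terms. In the gradient with respect to $w_j$, the regularizer and the box terms each contribute $c_{i_j}$. By (18), the chain contributes
$$16p^2\big((1+1/p)\beta_j-\beta_{j-1}\big)c_{i_j}=-2c_{i_j}.$$
This part of the gradient therefore vanishes. In the derivative with respect to $t$, the anchors contribute $-11Q\cdot\frac{20}{21}+10Q\cdot\frac{22}{21}=0$. The remainder, denoted by $g_t$, is bounded.

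The quadratic $\frac12\|w\|^2+\frac12\sum_Tr(w)^2$ has Hessian at least $\mathrm{diag}(I,1+21Q)$. Its minimizer is thus within $|g_t|/\sqrt{21Q}$ of $\bar w$. The coefficients of all terms, and the reciprocals of their values at $\bar w$, are bounded.

If $Q$ is a sufficiently large polynomial in $p$, no term changes sign between these two points. The minimizer of the quadratic is then $w^*$, the support set is $T$, and $\|w^*-\bar w\|\le\frac14$.

*Restart parameters.* On the variables $w_1,\dots,w_p$, the blocks of $H_S$ and $H_{S\cap T}$ are $(1+2\zeta^2)I$ and $(1+\zeta^2)I$. By (17), their ratio is
$$\frac12+\frac1{2+4\zeta^2}\ge\frac12+\frac{4\delta}3 .$$
The positive chain terms add at most $16p^2(2+1/p)^2I\preceq144p^2I$. The corresponding block of $H_T$ is therefore at most
$$(1+\zeta^2+\kappa\zeta^2)I\preceq\tfrac34\kappa(1+2\zeta^2)I .$$

Up to bounded errors, the diagonal entries for $t$ and $\gamma$ are $20Q$ in $H_S$ and $H_{S\cap T}$, and $21Q$ in $H_T$. All entries coupling different blocks are bounded. Each of the three matrices thus differs from its block diagonal approximation by a relative error of at most a bounded multiple of $Q^{-1/2}$. Since $1/\delta=O(p^2)$, a polynomial $Q$ gives both inequalities of Definition 1. This proves a and b.

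*Passes.* Store the terms that do not depend on the maps first, then the terms (19) with odd $j$, and then those with even $j$. Alice and Bob simulate a pass with two messages of $f^a$ bits each.

The output lies within $\frac34$ of $\bar w$, so the signs of $w_p$ reveal $c_{i_p}$ and hence $i_p$. An algorithm with at most $p/2-1$ passes would give a protocol with at most $p-2$ messages and $pf^a$ bits. For large $p$ we have $f\le p^4$, so $pf^a\le N/p^2$. This contradicts the communication bound. □

The proof remains valid if the algorithm may store data beside each observation and access them whenever that observation is read. It therefore also covers sequentially accessed vectors on disk, as used in [8].

**Corollary 1.** *For restarts known only to satisfy $H_{S\cap T}\succ\frac12H_S$ and $H_T\preceq2H_S$, any algorithm with polynomially many bits of memory in $f$ needs $\Omega((f/\log f)^{1/3})$ passes, for infinitely many $f$, to attain $\|w-w^*\|\le\frac12$ with probability $2/3$.*

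*Proof.* Apply Theorem 6 with $\kappa=2$ and $\delta\to0$. □

## 5. Conclusions

This paper bounded the cost of a restart using only the Newton matrices at its two ends. For rational linear complementarity problems, relative distance $1/\sqrt2$ separates polynomial solvability from NP-hardness. For support vector machines with bounded growth $\kappa$, a fixed majority margin allows polylogarithmically many passes. A bare majority can require a number of passes polynomial in the number of features.

The algorithms are intended to establish complexity bounds and have not been tested numerically. The storage bound of Algorithm 3 has high degree, and its rounding errors were not analyzed. The quantity $\lambda(S,T)$ depends on the scaling of the problem. It gives no information for linear programs, where $M$ is skew-symmetric and changing one index of a nonsingular basis produces a singular one.

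Two questions remain open. One is whether a restart stays cheap when the majority condition fails in only a few directions. The other is whether a modification of the Fischer-Burmeister method can attain the pass bound of Theorem 4 with $O(f^2)$ numbers in core.
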